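# On the Strong Consistency of the Iterative Bayesian Update under Arbitrary Personal Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the local privacy model, a collector estimates the distribution of a sensitive attribute from noisy reports. The iterative Bayesian update (IBU) computes the maximum likelihood estimate of this distribution. ElSalamouny and Palamidessi proved that IBU converges in probability when all users apply one mechanism satisfying identification, continuity and dominance. They left open the case of different mechanisms, where the estimator is called GIBU. We settle this case for every finite alphabet and every sequence of mechanisms, without regularity conditions: GIBU converges almost surely whenever any consistent estimator exists. This happens exactly when the smallest eigenvalue of an explicit information matrix diverges, however slowly. The result follows from a finite-sample inequality. On an alphabet of size $k$, with probability at least $1-e^{-t}$, all estimates computed from $m$ or more users are within $O(k\log k+t)$ of the truth, in the total squared Hellinger distance of the first $m$ reports. The constant is absolute, and the bound is optimal up to the factor $\log k$. We also derive rates in any norm and exact consistency thresholds for the $k$-RR, RAPPOR, geometric and taxicab mechanisms.

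## 1 Introduction

Many services need statistics about data that their users prefer not to disclose. In the *local* privacy model, each user randomizes their own datum before releasing it, and the collector reconstructs the original distribution from the noisy reports. Since the randomization is under the users' control, nothing forces them to agree on a mechanism or on a privacy level.

The iterative Bayesian update (IBU) [2] is a standard reconstruction method for reports that come from a common mechanism. Its generalization GIBU [3] accepts a different mechanism from each user. Both compute a maximum likelihood estimate (MLE).

The first requirement on such a method is *consistency*: the estimate should approach the true distribution as users are added. ElSalamouny and Palamidessi [1] prove that IBU converges in probability if the common mechanism satisfies three conditions, called identification, continuity and dominance. They also show that, on an alphabet of size $k$, identification holds exactly when the mechanism has $k$ linearly independent columns. Their proof needs identically distributed reports, and they list the consistency of GIBU as future work.

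With personal mechanisms, some features of the distribution may be learned arbitrarily more slowly than others. Fluctuations of the likelihood in the fast features can then exceed the whole signal about the slow ones. As a result, distributions far from the truth can be more likely than the truth infinitely often (Section 4). The classical proofs of almost sure consistency work by excluding this event, so they do not apply.

In this paper we show that GIBU is nevertheless consistent whenever consistency is possible. Let $\theta$ be the true distribution, and let $\hat\theta^n$ be any MLE from $n$ users. Let $D_m$ be the sum of the squared Hellinger distances between the laws of the first $m$ reports. Our main result is

$$\Pr\Big[\sup_{n\ge m}D_m(\hat\theta^n,\theta)>C(k\log k+t)\Big]\le e^{-t},$$

where $C$ is an absolute constant. The accuracy provided by the first $m$ users is therefore kept forever, whichever mechanisms the later users apply.

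### 1.1 Contributions

- We prove the above inequality for all mechanisms and all true distributions, including those with zero components (Theorem 1). It also covers GIBU stopped after $\lceil n/k\rceil$ iterations.
- We give a necessary and sufficient condition for the almost sure consistency of GIBU. When it fails, no estimator is consistent. The same holds for each individual linear query (Theorem 2).
- We bound the error in any seminorm, simultaneously for all sample sizes (Theorem 3).
- We determine how fast the privacy parameters of four common mechanisms may decrease (Corollary 1).
- We show that the condition is no longer sufficient if mechanisms may depend on earlier reports (Proposition 1).

### 1.2 Structure of the paper

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 outlines the argument, whose deterministic and probabilistic parts are developed in Sections 5 and 6. Section 7 contains the main results, and Section 8 concludes. The appendices contain the proofs.

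## 2 Related work

For a common mechanism, the qualitative question falls under the classical theory of mixture models. Pfanzagl [5] obtained consistency without integrability assumptions, by comparing the estimate with a convex combination of itself and the truth. We therefore do not claim the removal of dominance for a single mechanism as new. For personal mechanisms, the authors of [4] give sufficient conditions for the consistency of an estimator that inverts the average mechanism, and compare it with GIBU experimentally.

Finite-sample bounds are known at a fixed sample size $n$. The theory of $\rho$-estimators of Baraud and Birgé [6] covers the MLE on convex models, and gives a total squared Hellinger error of order $k$ times a logarithm of $n$. For identically distributed data, Compton, Lugosi, Mourtada, Qian and Zhivotovskiy [7] attain the optimal order $k$ with a different estimator. We do not improve their bound in that setting. The mixture argument behind universal portfolios [8] gives bounds for all $n$ at once, but these grow like $k\log n$. They cannot establish consistency when the information about some feature grows more slowly than $\log n$.

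The closest analogues of Theorem 2 come from regression with a fixed design. Lai, Robbins and Wei [9] proved that least squares is strongly consistent when the smallest eigenvalue of the Gram matrix diverges. Chen, Hu and Ying [10] extended this to quasi-likelihood equations in generalized linear models. In both cases the noise enters through a linear statistic that does not depend on the parameter. The likelihood results of Fahrmeir and Kaufmann [11] need a growth condition linking the smallest and largest eigenvalues, as does the theory of adaptive designs of Lai and Wei [12]. In our model the noise in the score depends on the parameter, the score may have infinite variance, and the truth may lie on the boundary. To our knowledge, neither Theorem 1 nor Theorem 2 was known for this model.

Besides the device of [5], we borrow two ideas. The first is to replace log-likelihood ratios by bounded statistics, as in [6]; the particular statistic that we use appears in Suresh [13]. The second is to divide time dyadically according to variance, as in the maximal inequalities of Rademacher–Menshov and Christ–Kiselev [14].

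## 3 Preliminaries

### 3.1 The local privacy model with personal mechanisms

Let $\mathcal X$ be an alphabet of size $k\ge2$. We write $\mathcal C$ for the set of distributions on $\mathcal X$, and put $U=\{v\in\mathbb R^{\mathcal X}:\sum_xv_x=0\}$.

The users' values are drawn independently from $\theta\in\mathcal C$. User $i$ applies a mechanism $M^i$, which on input $x$ produces an output with density $z\mapsto M^i_{xz}$ with respect to a measure $\mu^i$. The output space is arbitrary and may depend on $i$. For discrete outputs, $M^i$ is a stochastic matrix and integrals are sums. We write $M^i_{*z}$ for the column $(M^i_{xz})_x$, and $(vM^i)_z=\sum_xv_xM^i_{xz}$.

The sequence $M^1,M^2,\dots$ is fixed and known to the collector. Thus the reports $Z^1,Z^2,\dots$ are independent, and $Z^i$ has density $p_i=\theta M^i$.

The letter $C$ denotes a positive absolute constant, which may change from line to line. Intervals of indices are intervals of integers, and $0/0=0$.

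### 3.2 The generalized iterative Bayesian update

The log-likelihood of $\phi\in\mathcal C$ is $L_n(\phi)=\sum_{i\le n}\log(\phi M^i)_{Z^i}$. For $\delta\ge0$, let

$$A_n(\delta)=\{\phi\in\mathcal C: L_n(\phi)\ge\max_{\mathcal C}L_n-\delta\}.$$

Put $G_i=M^i_{*Z^i}/p_i(Z^i)$. This vector is almost surely well defined, and $\theta\cdot G_i=1$. GIBU repeats the update

$$\theta^{T+1}_x=\frac1n\sum_{i\le n}\frac{\theta^T_xG_{ix}}{\theta^T\cdot G_i},\tag{1}$$

in which the unknown normalization of $G_i$ cancels. When all mechanisms coincide, this is IBU.

From a full-support start, $L_n(\theta^T)$ increases to its maximum [3]. From the uniform start we have $\theta^T\in A_n(n\log k/T)$. This is a known consequence of [15], and its proof is recalled in Appendix A. Our results hold for every element of $A_n(\delta)$. They therefore cover the exact MLE ($\delta=0$) and the output of $\lceil n/k\rceil$ or more iterations ($\delta=k\log k$).

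### 3.3 The information in the reports

With $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$, define

$$D_n(\phi,\theta)=\sum_{i\le n}h^2(\phi M^i,\theta M^i),\qquad F^i=\int\frac{M^i_{*z}(M^i_{*z})^\top}{\sum_xM^i_{xz}}\,d\mu^i(z),\qquad F_n=\sum_{i\le n}F^i.\tag{2}$$

The matrix $F_n$ depends only on the mechanisms. Up to a factor $k$, it is the Fisher information at the uniform distribution.

Let $\theta_{\min}=\min_x\theta_x$. The function $(\sqrt{\phi M^i}+\sqrt{\theta M^i})^2$ lies between $\theta_{\min}\sum_xM^i_{xz}$ and $4\sum_xM^i_{xz}$. Hence, for $v=\phi-\theta$,

$$\theta_{\min}\,D_n(\phi,\theta)\le vF_nv^\top\le4D_n(\phi,\theta).\tag{3}$$

## 4 Roadmap of the main theoretical results

The following example shows the obstacle. Let $\theta$ be uniform on $\{1,2,3\}$. Infinitely many users report their value, but only $o(\log\log n)$ of them are among the first $n$. All other users report only whether their value is $3$. Let $f_n$ be the frequency of positive answers among these other users, and put

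$$\phi^n=\big(\tfrac34(1-f_n),\ \tfrac14(1-f_n),\ f_n\big).$$

By the law of the iterated logarithm, their contribution to $L_n(\phi^n)-L_n(\theta)$ is of order $\log\log n$ infinitely often. Each truthful user contributes $O(1)$. So $\limsup_n\,(L_n(\phi^n)-L_n(\theta))=\infty$ almost surely, although $\phi^n$ stays away from $\theta$. The inequality $L_n(\hat\theta^n)\ge L_n(\theta)$ alone therefore cannot prove almost sure consistency.

We compare an estimate $\phi\in A_n(\delta)$ with a different distribution, in four steps.

1. We find a time $a\in[m,n]$ and a *hybrid* distribution $\psi$. The hybrid resembles $\theta$ for the users up to $a$, and resembles $\phi$ for the users from $a+1$ to $n$. The time $a$ belongs to a deterministic list whose size does not depend on the number of users (Lemma 1).
2. The users up to $a$ prefer $\psi$ to $\phi$, by an amount proportional to the error of $\phi$ on those users (Lemma 3).
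3. The later users can offset this preference only by an amount proportional to the *square root* of similar errors, measured at other deterministic times (Lemma 4).
4. So a large error at time $m$ forces an error twice as large at one of a few other times. This recursion gives Theorem 1.

## 5 Splitting the sequence of users

From now on $\theta$ is fixed. Since $v\cdot G_i$ may have infinite variance, we measure vectors by a function that is quadratic for small likelihood ratios and linear for large ones. For a finite set $I$ of users, let

$$H_i(v)=\int\frac{(vM^i)^2}{2p_i+|vM^i|}\,d\mu^i,\qquad H_I=\sum_{i\in I}H_i,\qquad\|v\|_I=\inf\{r>0:H_I(v/r)\le1\}.\tag{4}$$

Each $H_i$ is finite, even and convex. It satisfies $H_i(0)=0$ and $H_i(rv)\le r^2H_i(v)$ for $r\ge1$. It follows that $\|\cdot\|_I$ is a seminorm, increasing in $I$, and that

$$\|v\|_I\le\max\{1,H_I(v)\},\qquad H_I(v)\le\max\{1,\|v\|_I^2\}.\tag{5}$$

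For $\phi\in\mathcal C$, put $\Delta_i(\phi)=\int(\phi M^i-p_i)^2/(\phi M^i+p_i)\,d\mu^i$. Comparing denominators gives

$$h^2(\phi M^i,p_i)\le\Delta_i(\phi),\qquad H_i(\phi-\theta)\le\Delta_i(\phi)\le3H_i(\phi-\theta).\tag{6}$$

**Definition 1.** Two distributions $\phi,\phi'$ are *close on $I$* if $\|\phi-\phi'\|_I\le1/k$. We also write $\mathcal C_\theta=\{\psi\in\mathcal C:\psi_x\ge\theta_x/2\text{ for all }x\}$.

The next lemma provides the hybrid. It does not involve the reports.

**Lemma 1 (splitting).** *Let $1\le m\le N$ and $R\ge1$. There is a set $\mathcal T$ of at most $(kR)^{Ck}$ triples $(a,b,c)$, with $m\le a\le b\le c\le N$, having the following property. For every $\phi\in\mathcal C$ and $n\in[m,N]$, some $(a,b,c)\in\mathcal T$ with $b\le n\le c$ satisfies at least one of these conditions:*

1. *$\sum_{i\le b}\Delta_i(\phi)>R$;*
2. *some $\psi\in\mathcal C_\theta$ is close to $\theta$ on $[1,a]$ and close to $\phi$ on $(a,c]$.*

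## 6 Comparing distributions on a block of users

Let $\sigma(p,q)=(p-q)/(p+q)$. For $\psi\in\mathcal C_\theta$ and $\phi\in\mathcal C$, define

$$s_i(\psi,\phi)=\sigma(\psi\cdot G_i,\ \phi\cdot G_i),\qquad r_i(\phi)=|s_i(\theta,\phi)|,\qquad Y_m(\phi)=\sum_{i\le m}\big(\Delta_i(\phi)+r_i(\phi)^2\big).$$

Here $\psi\cdot G_i\ge1/2$ and $|s_i|\le1$. The error $Y_m(\phi)$ is nondecreasing in $m$, and is at least $D_m(\phi,\theta)$ by (6).

Since $\log\frac{p+q}{2q}=-\log(1-\sigma(p,q))\ge\sigma(p,q)$, every $\phi\in A_n(\delta)$ and $\psi\in\mathcal C_\theta$ satisfy

$$\sum_{i\le n}s_i(\psi,\phi)\le L_n\Big(\frac{\psi+\phi}2\Big)-L_n(\phi)\le\delta.\tag{7}$$

This is the only property of the estimate that we use. We first show that such sums are stable when distributions are replaced by close ones.

**Lemma 2 (perturbation).** *Let $I$ be a finite interval of users. There are random variables $w_i\in[0,1]$, $i\in I$, each a function of $Z^i$, with $\sum_{i\in I}\mathbf Ew_i^2\le3$ and the following properties.*

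*(a) Almost surely, $|r_i(\phi)-r_i(\phi')|\le2w_i$ for all $i\in I$ and all $\phi,\phi'$ that are close on $I$.*

*(b) Let $t\ge k$. With probability at least $1-2e^{-t}$, we have $\sum_{i\in I}w_i^2\le4t$ and*

$$\Big|\sum_{i\in I,\,i\le n}\big(s_i(\psi',\phi')-s_i(\psi,\phi)\big)\Big|\le Ct+C\sum_{i\in I,\,i\le n}w_i\big(r_i(\psi)+r_i(\phi)\big)\tag{8}$$

*for all $n$, all $\psi,\psi'\in\mathcal C_\theta$ close on $I$, and all $\phi,\phi'\in\mathcal C$ close on $I$.*

The next two lemmas treat the two sides of the splitting time.

**Lemma 3 (earlier users).** *Let $a\ge1$ and $t\ge2k\log k$. With probability at least $1-3e^{-t}$, every $\phi\in\mathcal C$ and every $\psi\in\mathcal C_\theta$ close to $\theta$ on $[1,a]$ satisfy*

$$Y_a(\phi)\le192\sum_{i\le a}s_i(\psi,\phi)+Ct.$$

**Lemma 4 (later users).** *Let $1\le a\le c$. There are deterministic sets $P_l\subseteq[a,c]$, $l\ge0$, with $|P_l|\le4^l$, such that for each $t\ge k$ the following holds with probability at least $1-5e^{-t}$. Suppose that $K\ge1$, $n\in[a,c]$ and $\phi\in\mathcal C$ satisfy*

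$$Y_j(\phi)\le K(2t+4l)\quad\text{for all } l\ge0\text{ and all } j\in P_l\text{ with } j\le n.\tag{9}$$

*Then every $\psi\in\mathcal C_\theta$ close to $\phi$ on $(a,c]$ satisfies*

$$\Big|\sum_{a<i\le n}s_i(\psi,\phi)\Big|\le C\sqrt K\,t.$$

## 7 Consistency of GIBU

### 7.1 A bound for all later estimates

Lemmas 1, 3 and 4 combine to give our main result.

**Theorem 1 (uniform error bound).** *There is an absolute constant $C$ such that, for every sequence of mechanisms, every $\theta\in\mathcal C$, every $m\ge1$ and all $t,\delta\ge0$,*

$$\Pr\Big[\sup_{n\ge m}\ \sup_{\phi\in A_n(\delta)}D_m(\phi,\theta)>C(k\log k+t+\delta)\Big]\le e^{-t}.$$

A threshold of order $k+t$ is necessary even for $n=m$. Indeed, if all users are truthful and $\theta$ is uniform, then $4D_m(\hat\theta^m,\theta)$ converges in law to $\chi^2_{k-1}$.

### 7.2 The identification condition

The directions about which the users release only a finite amount of information form the subspace

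$$V=\{v\in U:\sup_n\,vF_nv^\top<\infty\}.$$

A *linear query* is a linear map $Q:\mathbb R^{\mathcal X}\to\mathbb R^d$. Examples are the mean, the distribution on a partition of $\mathcal X$, and the identity map.

**Theorem 2 (consistency).** *For every sequence of mechanisms and every linear query $Q$, the following are equivalent.*

*(i) For every $\theta\in\mathcal C$ and $\delta\ge0$, $\sup_{\phi\in A_n(\delta)}|Q(\phi)-Q(\theta)|\to0$ almost surely.*

*(ii) Some estimator based on $Z^1,\dots,Z^n$ converges in probability to $Q(\theta)$ for every $\theta\in\mathcal C$.*

*(iii) $Q$ vanishes on $V$.*

*When $Q$ is the identity, these conditions hold if and only if $\lambda_{\min}(F_n)\to\infty$.*

For a common mechanism $M$ we have $F_n=nF^1$, and $F^1$ is nonsingular exactly when the rows of $M$ are linearly independent. This is the identification condition of [1]. So Theorem 2 contains the consistency results of [1], with almost sure convergence and without continuity or dominance.

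### 7.3 The rate of convergence

Let $\|\cdot\|$ be any nonzero seminorm on $U$. The total variation and earth mover's distances are both of the form $\|\phi-\theta\|$. Put

$$\rho_n=\sup\{\|v\|:v\in U,\ vF_nv^\top\le1\}.$$

**Theorem 3 (rate).** *Let $\theta\in\mathcal C$ and $t,\delta\ge0$, and suppose that $\rho_m<\infty$. With probability at least $1-e^{-t}$, all $n\ge m$ and all $\phi\in A_n(\delta)$ satisfy*

$$\|\phi-\theta\|\le C\rho_n\sqrt{k\log k+t+\delta+\log\log(e\rho_m/\rho_n)}.$$

*Conversely, suppose that $\theta_{\min}\lambda_{\min}(F_n)\ge1$. Then there is $\theta'\in\mathcal C$ such that every estimator based on $n$ reports has error at least $\rho_n\sqrt{\theta_{\min}}/4$, with probability at least $1/4$, under $\theta$ or under $\theta'$.*

In particular, whenever $\lambda_{\min}(F_n)\to\infty$, we have almost surely

$$\|\hat\theta^n-\theta\|_2^2=O\Big(\frac{\log\log\lambda_{\min}(F_n)}{\lambda_{\min}(F_n)}\Big).$$

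Neither $n$ nor the largest eigenvalue appears in this bound. By the law of the iterated logarithm, its order cannot be improved even for truthful users.

### 7.4 Consistency for particular mechanisms

We consider four of the mechanisms studied in [1], taking unit spacing.

- The *$k$-RR* mechanism reports the true value with probability $e^\varepsilon/(k-1+e^\varepsilon)$, and each other value with probability $1/(k-1+e^\varepsilon)$.
- *Basic RAPPOR* encodes the value as an indicator vector. It flips each bit independently with probability $1/(1+e^{\varepsilon/2})$.
- The *linear geometric* mechanism maps $x\in\mathbb Z$ to $z\in\mathbb Z$ with probability proportional to $e^{-\lambda|z-x|}$.
- The *taxicab* mechanism applies the linear geometric mechanism independently to both coordinates of a point of $\mathbb Z^2$.

The truncated versions of the last two clip the output to a range, or a rectangle, containing $\mathcal X$.

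**Corollary 1.** *Let user $i$ have their own parameter $\varepsilon_i>0$ or $\lambda_i>0$. In each row below, GIBU converges almost surely to every true distribution if the condition holds. If it fails, no estimator is consistent for all $\theta$.*

| Mechanisms | Alphabet | Condition |
|---|---|---|
| $k$-RR or basic RAPPOR | any | $\sum_i\min\{1,\varepsilon_i\}^2=\infty$ |
| linear geometric, truncated or not | a range of at least 3 integers | $\sum_i\min\{1,\lambda_i\}^3=\infty$ |
| taxicab, truncated or not | a product of two such ranges | $\sum_i\min\{1,\lambda_i\}^6=\infty$ |

For example, take linear geometric mechanisms with $\lambda_i=(i\log i)^{-1/3}$ for $i\ge2$. GIBU is then consistent, although $\lambda_{\min}(F_n)$ grows only like $\log\log n$.

### 7.5 An example of non-consistency

We have assumed that the mechanisms do not depend on earlier reports. As with least squares under adaptive designs [12], the eigenvalue condition does not suffice without this assumption.

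**Proposition 1.** *Let $k=3$ and let $\theta$ be uniform. There is a rule for choosing $M^i$ from $Z^1,\dots,Z^{i-1}$ under which, almost surely, $\lambda_{\min}(F_n)\to\infty$ and yet no sequence of MLEs converges to $\theta$.*

## 8 Conclusion and future work

On a finite alphabet, and for any fixed sequence of mechanisms, GIBU recovers almost surely every linear query that can be recovered at all. The underlying error bound is uniform over the mechanisms, the true distribution and all later sample sizes.

We have not determined whether $k\log k$ can be replaced by $k$ in Theorem 1, and we have not optimized the constants. Infinite alphabets also remain open, since Lemma 1 proceeds by induction on the dimension.

## Appendix A. Proofs of Sections 3 and 5

**The iteration bound of Section 3.2.** Let $\phi$ be an MLE. If $\phi_x>0$, the first-order conditions say that the weights $G_{ix}/(n\,\phi\cdot G_i)$, $i\le n$, sum to one. Jensen's inequality with these weights, applied to (1), gives

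$$\sum_x\phi_x\log\frac{\theta^{T+1}_x}{\theta^T_x}\ge\frac1n\sum_{i\le n}\log\frac{\phi\cdot G_i}{\theta^T\cdot G_i}=\frac{L_n(\phi)-L_n(\theta^T)}n.$$

From the uniform start, the left sides of the first $T$ such inequalities sum to at most $\log k$. The right sides are nonincreasing. Hence $L_n(\phi)-L_n(\theta^T)\le n\log k/T$. ∎

The proof of Lemma 1 uses two facts. The first is Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors such that each coordinate of any vector $v$ has absolute value at most $\|v\|$.

The second concerns the seminorms (4). If $I$ is the disjoint union of $I'$ and $I''$, and $\tau\in[0,1]$, then

$$\|f-\tau e\|_I\le\|f\|_I+\|f-e\|_{I'}+\|e\|_{I''}.\tag{10}$$

To see this, give families of vectors $(v_i)_{i\in I}$ the seminorm $\inf\{r>0:\sum_iH_i(v_i/r)\le1\}$. It does not increase when the $v_i$ are multiplied by numbers in $[0,1]$. The constant family $f-\tau e$ is the sum of three families, whose values on $(I',I'')$ are $((1-\tau)f,\,f)$, $(\tau(f-e),\,0)$ and $(0,\,-\tau e)$. The triangle inequality gives (10).

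**Proof of Lemma 1.** Put $\epsilon=1/(4k^2(R+2))$. We describe a procedure that produces a triple from $(\phi,n)$, and then count its possible outputs.

Let $u=\phi-\theta$ and $J=\{x:u_x<0\}$. Note that $\theta_x>0$ for $x\in J$. We add an index $0$ by setting

$$H_0(v)=2\max_{x\in J}|v_x|/\theta_x,$$

with $H_0=0$ if $J$ is empty. This function has the properties listed after (4), so (5) and (10) remain valid for sets containing $0$. Also $H_0(u)\le2$. We abbreviate $\|\cdot\|_{[0,a]}$ to $\|\cdot\|_a$.

*The procedure.* A state $(a,c,W,E,f)$ consists of times $a\le n\le c$, subspaces $E\subseteq W\subseteq U$, and a vector $f\in W$ with $f_x\ge0$ for $x\notin J$. We require that $\|\cdot\|_a$ is a norm on $E$ and that

$$\|e\|_{(a,c]}\le\epsilon\|e\|_a\quad\text{for all }e\in E.\tag{11}$$

The initial state is $(m,N,U,\{0\},u)$.

Given a state, let $d(v)=\min_{e\in E}\|v-e\|_a$. Let $\beta$ be the least time in $[a,c]$ such that $d(v)\le\epsilon\|v\|_\beta$ for all $v\in W$. If there is none, put $\beta=c+1$.

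*Case 1: $n<\beta$.* Then $\beta-1\in[a,c]$, so some $w\in W$ has $d(w)>\epsilon\|w\|_{\beta-1}$. In particular $w\notin E$. Let $E'=E+\mathbb Rw$. For $v=e+\tau w\in E'$, with $e\in E$ and $\tau\in\mathbb R$, we have

$$\|v\|_a\ge|\tau|\,d(w)\ge\epsilon\|\tau w\|_{\beta-1}.$$

Thus $\|\cdot\|_a$ is a norm on $E'$, and $\|e\|_a\le(1+1/\epsilon)\|v\|_a$. By (11),

$$\|v\|_{(a,\beta-1]}\le\epsilon\|e\|_a+\|\tau w\|_{\beta-1}\le(2/\epsilon)\|v\|_a.$$

Take an Auerbach basis $v_1,\dots,v_r$ of $(E',\|\cdot\|_a)$, where $r<k$. Both $w$ and this basis are chosen by a fixed rule depending only on $(J,a,c,W,E)$. For $j\in[a,\beta-1]$, put

$$\Gamma(j)=\sum_{l\le r}H_{(a,j]}(kv_l/\epsilon).$$

This function is nondecreasing, and by (5) it is at most $4k^3/\epsilon^4$. So the level sets of $\lfloor\Gamma\rfloor$ divide $[a,\beta-1]$ into at most $1+4k^3/\epsilon^4$ intervals. Let $[a',c']$ be the one containing $n$.

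Since $\Gamma(c')-\Gamma(a')<1$, we have $\|v_l\|_{(a',c']}\le\epsilon/k$ for every $l$. Therefore

$$\|v\|_{(a',c']}\le\epsilon\|v\|_a\le\epsilon\|v\|_{a'}\quad\text{for all }v\in E'.$$

We continue from the state $(a',c',W,E',f)$.

*Case 2: $\beta\le n$.* Choose $e\in E$ with $\|f-e\|_a=d(f)$. The definition of $\beta$ and (11) give

$$\|f-e\|_a\le\epsilon\|f\|_\beta,\qquad\|e\|_{(a,c]}\le2\epsilon\|f\|_\beta.\tag{12}$$

Let $\tau$ be the largest number in $[0,1]$ such that $f_x-\tau e_x\ge0$ for all $x\notin J$. Replace $f$ by $f-\tau e$. If $\tau=1$, stop.

Otherwise, some $x\notin J$ has $e_x>0$ and, after the replacement, $f_x=0$. Intersect both $W$ and $E$ with $\{v:v_x=0\}$, keep $a$ and $c$, and continue. Since $e_x\ne0$, both dimensions drop by exactly one.

*Counting the outputs.* Case 1 lowers $\dim W-\dim E$ by one, and Case 2 preserves it. So Case 1 occurs at most $k-1$ times. Case 2 either lowers $\dim W$ or stops, so it occurs at most $k$ times.

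The output $(a,b,c)$ consists of the final $a$ and $c$, together with the largest value $b$ of $\beta$ over all occurrences of Case 2. It satisfies $m\le a\le b\le n\le c\le N$.

The successive values of $(a,c,W,E,\beta)$ are determined by $J$ and by one choice per step. That choice is an interval, a symbol $x$, or "stop". Hence the set $\mathcal T$ of all outputs has size at most

$$2^k\,(k+2+4k^3/\epsilon^4)^{2k}\le(kR)^{Ck}.$$

*The hybrid.* Suppose that $\sum_{1\le i\le b}\Delta_i(\phi)\le R$. Then $\|u\|_b\le R+2$ by (5) and (6).

Consider an occurrence of Case 2 with current times $a^\circ,c^\circ$. The intervals are nested, so $a^\circ\le a\le b\le c\le c^\circ$. Also $\beta\le b$. Apply (10) with $I'=[0,a^\circ]$ and $I''=(a^\circ,b]$. By (12), this step multiplies $\|f\|_b$ by at most $1+3\epsilon$. Since $(1+3\epsilon)^k\le2$, we have $\|f\|_b\le2(R+2)$ throughout.

Using (12) again, the final vector $f$ satisfies

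$$\|f\|_a\le2\epsilon(R+2)\le1/k,\qquad\|u-f\|_{(a,c]}\le4k\epsilon(R+2)=1/k.$$

Put $\psi=\theta+f$. Its components sum to one. For $x\notin J$ we have $\psi_x\ge\theta_x$. For $x\in J$, the bound $\|f\|_a\le1$ gives $H_0(f)\le1$, and hence $\psi_x\ge\theta_x/2$. So $\psi\in\mathcal C_\theta$, and the last display gives both closeness properties. ∎

## Appendix B. Proofs of Section 6

We use $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$. If $\xi_i\in[-1,1]$ are independent, it shows that $\exp\sum_{i\le n}(\xi_i-\mathbf E\xi_i-\mathbf E\xi_i^2)$ is a supermartingale. The maximal inequality for nonnegative supermartingales then gives

$$\Pr\Big[\max_n\sum_{i\le n}\xi_i>y+\sum_i\big(|\mathbf E\xi_i|+\mathbf E\xi_i^2\big)\Big]\le e^{-y}.\tag{13}$$

**Proof of Lemma 2.** If $\|v\|_I=0$, then $vM^i=0$ almost everywhere for all $i\in I$. So, almost surely, $v\cdot G_i=0$ on the whole null space of $\|\cdot\|_I$.

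Take an Auerbach basis $v_1,\dots,v_r$ of a complement of this null space in $U$. Modulo the null space, every $v\in U$ with $\|v\|_I\le1/k$ is a convex combination of the $2^r$ *vertices* $\frac1k\sum_j\pm v_j$. Define

$$\bar w_i=\frac1k\sum_{j\le r}|v_jM^i|,\qquad w_i=\min\{1,\ \bar w_i(Z^i)/p_i(Z^i)\}.$$

If $w_i<1$, then $|v\cdot G_i|\le w_i$ for all these vectors $v$ and for all vertices. The map $q\mapsto\sigma(1,q)$ is 2-Lipschitz on $[0,\infty)$, and $r_i\in[0,1]$. This proves (a).

By convexity, $\sum_{i\in I}\int\bar w_i^2/(2p_i+\bar w_i)\le\frac1k\sum_jH_I(v_j)\le1$. Therefore

$$\sum_{i\in I}\Big(\int_{\bar w_i<p_i}\frac{\bar w_i^2}{p_i}+\int_{\bar w_i\ge p_i}\bar w_i\Big)\le3.\tag{14}$$

In particular $\sum_i\mathbf Ew_i^2\le3$. By (13), $\sum_iw_i^2\le t+6\le4t$ with probability at least $1-e^{-t}$.

For a vertex $v$, let $\xi_i=(v\cdot G_i)\mathbf 1\{w_i<1\}$. Since $\int vM^i=0$,

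$$\mathbf E\xi_i=\int_{\bar w_i<p_i}vM^i=-\int_{\bar w_i\ge p_i}vM^i.$$

So (14) gives $\sum_i|\mathbf E\xi_i|\le3$ and $\sum_i\mathbf E\xi_i^2\le3$. Apply (13) with $y=2t$ to every vertex. The set of vertices is symmetric and $2^ke^{-2t}\le e^{-t}$. Hence, with probability at least $1-e^{-t}$,

$$\Big|\sum_{i\in I,\,i\le n}(v\cdot G_i)\mathbf 1\{w_i<1\}\Big|\le5t\quad\text{for all }n\text{ and all }v\in U\text{ with }\|v\|_I\le1/k.\tag{15}$$

On the convex set $\{p\ge1/2,\ q\ge0\}$, the gradient $\nabla\sigma=(2q,-2p)/(p+q)^2$ is bounded and Lipschitz. At $(1,1)$ it equals $(\frac12,-\frac12)$. Moreover $\min\{1,|q-1|\}\le3|\sigma(1,q)|$ for $q\ge0$. So, for two points of this set with $|p'-p|\le w$ and $|q'-q|\le w$,

$$\Big|\sigma(p',q')-\sigma(p,q)-\frac{(p'-p)-(q'-q)}2\Big|\le Cw\big(w+|\sigma(1,p)|+|\sigma(1,q)|\big).$$

Apply this to the terms of (8) with $w_i<1$, and bound their linear parts by (15). Each term with $w_i=1$ has absolute value at most $2=2w_i^2$. Together with $\sum_iw_i^2\le4t$, this proves (8). ∎

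**Proof of Lemma 3.** First fix $\phi^\circ\in\mathcal C$, and write $s_i=s_i(\theta,\phi^\circ)$ and $q_i=\phi^\circ M^i$. Since $p_i=\frac12(p_i+q_i)+\frac12(p_i-q_i)$ and $\int(p_i-q_i)=0$,

$$\mathbf Es_i=\int p_i\frac{p_i-q_i}{p_i+q_i}=\frac{\Delta_i(\phi^\circ)}2,\qquad\mathbf Es_i^2\le\Delta_i(\phi^\circ).$$

The variable $\xi_i=-s_i/8+s_i^2/64$ satisfies $\xi_i^2\le s_i^2/32$. Hence $\mathbf Ee^{\xi_i}\le e^{-\Delta_i(\phi^\circ)/64}$. By independence,

$$\mathbf E\exp\Big(\frac{Y_a(\phi^\circ)}{128}-\frac18\sum_{i\le a}s_i\Big)\le\exp\Big(-\frac1{128}\sum_{i\le a}\Delta_i(\phi^\circ)\Big).\tag{16}$$

Let $\mathcal N\subseteq\mathcal C$ be a maximal set in which no two points are close on $[1,a]$. Let $r\ge1$. By (5) and (6), the points with $\sum_{i\le a}\Delta_i\le r$ lie within $\|\cdot\|_{[1,a]}$-distance $r$ of $\theta$. A volume comparison, modulo the null space, shows that at most $(1+2kr)^k$ of them belong to $\mathcal N$. So the right sides of (16), summed over $\mathcal N$, give at most

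$$\sum_{r=1}^\infty(3kr)^ke^{-(r-1)/128}\le k^{Ck}.$$

By Markov's inequality and $t\ge2k\log k$, with probability at least $1-e^{-t}$,

$$Y_a(\phi^\circ)\le16\sum_{i\le a}s_i(\theta,\phi^\circ)+Ct\quad\text{for all }\phi^\circ\in\mathcal N.\tag{17}$$

Assume also the event of Lemma 2(b) for $I=[1,a]$. Given $\phi$ and $\psi$, choose $\phi^\circ\in\mathcal N$ close to $\phi$. Apply (8), starting from the pair $(\theta,\phi^\circ)$. Since $r_i(\theta)=0$, the Cauchy–Schwarz inequality gives

$$\sum_{i\le a}s_i(\theta,\phi^\circ)\le\sum_{i\le a}s_i(\psi,\phi)+Ct+C\sqrt{t\,Y_a(\phi^\circ)}.$$

Substituting in (17) and absorbing the square root, we get

$$Y_a(\phi^\circ)\le32\sum_{i\le a}s_i(\psi,\phi)+Ct.$$

It remains to pass from $\phi^\circ$ to $\phi$. By Lemma 2(a), $r_i(\phi)^2\le2r_i(\phi^\circ)^2+8w_i^2$. By (6) and the inequality $H_i(v+v')\le2H_i(v)+2H_i(v')$,

$$\Delta_i(\phi)\le6\Delta_i(\phi^\circ)+6H_i(\phi-\phi^\circ).$$

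Since $H_{[1,a]}(\phi-\phi^\circ)\le1$, these bounds give $Y_a(\phi)\le6Y_a(\phi^\circ)+Ct$. ∎

**Proof of Lemma 4.** Take the variables $w_i$ of Lemma 2 for $I=(a,c]$, and assume the event in part (b). Apply (8), starting from the pair $(\psi,\psi)$, for which all $s_i$ vanish. Since $r_i(\psi)\le r_i(\phi)+2w_i$, we obtain

$$\Big|\sum_{a<i\le n}s_i(\psi,\phi)\Big|\le Ct+C\sum_{a<i\le n}w_ir_i(\phi).\tag{18}$$

For $j\in[a,c]$, let $\Gamma(j)=\frac14\sum_{a<i\le j}\mathbf Ew_i^2$, so that $0\le\Gamma<1$. Call the level sets of $\lfloor4^l\Gamma\rfloor$ the *cells of level $l$*. They form nested partitions of $[a,c]$, with at most $4^l$ intervals at level $l$. Let $P_l$ be the set of their left endpoints.

A cell $[j,j']$ of level $l$ has $\sum_{j<i\le j'}\mathbf Ew_i^2\le4\cdot4^{-l}$. By (13), with probability at least $1-e^{-t-2l}$,

$$\sum_{j<i\le j'}\min\{1,2^lw_i\}^2\le t+2l+8\le5(t+l).\tag{19}$$

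Since $\sum_{l\ge0}4^le^{-2l}\le3$, inequality (19) holds for all cells with probability at least $1-3e^{-t}$. We assume this too. We also assume the almost sure event that $w_i=0$ whenever $\mathbf Ew_i^2=0$.

Let $n_l\in P_l$ be the left endpoint of the cell of level $l$ containing $n$. Then $a=n_0\le n_1\le\dots\le n$. If $i\in(a,n]$ and $w_i>0$, then $\Gamma(i-1)<\Gamma(n)$, so $i\le n_l$ for large $l$. Thus the blocks $(n_l,n_{l+1}]$ contain every index that contributes to the right side of (18).

For $i\in(n_l,n_{l+1}]$, we have

$$w_ir_i(\phi)\le\min\{w_i,2^{-l}\}\,r_i(\phi)+\sum_{j=1}^l2^{1-j}\mathbf 1\{w_i>2^{-j}\}.$$

Moreover $i\in(n_j,n]$ for every $j\le l$. Sum the first term over each block by Cauchy–Schwarz and (19). For the second term, (19) shows that at most $5(t+j)$ indices in $(n_j,n]$ have $w_i>2^{-j}$. Hence

$$\sum_{a<i\le n}w_ir_i(\phi)\le\sum_{l\ge0}2^{-l}\sqrt{5(t+l)\,Y_{n_{l+1}}(\phi)}+\sum_{j\ge1}2^{1-j}\,5(t+j).$$

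By (9), $Y_{n_{l+1}}(\phi)\le K(2t+4l+4)$. So the right side is at most $C\sqrt K\,t$. ∎

## Appendix C. Proofs of Section 7

**Proof of Theorem 1.** Fix a horizon $N$. We will choose absolute constants $K\ge1$ and then $C_0\ge2$. Put $t_0=C_0k\log k+\delta$. For $1\le m\le N$, define

$$\mathcal B(m,t)=\{Y_m(\phi)>Kt\text{ for some }n\in[m,N]\text{ and some }\phi\in A_n(\delta)\}.$$

This event is measurable, being given by a projection of a $\sigma$-compact set of values of $(\phi,G_1,\dots,G_N)$. Let

$$\kappa=\sup_{t\ge t_0}\ \max_{1\le m\le N}\ e^{t/2}\Pr[\mathcal B(m,t)].$$

*Step 1: $\kappa$ is finite.* Let $t\ge t_0$. Apply Lemma 3 with $a=n$ and $\psi=\theta$, for each $n\le N$. By (7), outside an event of probability $3Ne^{-t}$, all $m\le n\le N$ and $\phi\in A_n(\delta)$ satisfy

$$Y_m(\phi)\le Y_n(\phi)\le192\delta+Ct.$$

Since $\delta\le t$, this is at most $Kt$ for large $K$. So $\kappa\le3N$.

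*Step 2: excluding $\mathcal B(m,t)$.* Fix $m$ and $t\ge t_0$. Let $\mathcal T$ be the deterministic set given by Lemma 1 with $R=2Kt$. Suppose that the following hold for every $(a,b,c)\in\mathcal T$:

- the events of Lemma 3 for $a$ and of Lemma 4 for $(a,c)$ occur;
- $\mathcal B(b,2t)$ does not occur;
- $\mathcal B(j,2t+4l)$ does not occur for any $l\ge0$ and $j\in P_l$, where the $P_l$ are the sets attached to $(a,c)$.

Let $n\in[m,N]$ and $\phi\in A_n(\delta)$, and take the triple provided by Lemma 1. Since $b\le n$, the second assumption gives $\sum_{i\le b}\Delta_i(\phi)\le Y_b(\phi)\le R$. So the hybrid $\psi$ exists. The third assumption gives (9). By (7) and Lemma 4,

$$\sum_{i\le a}s_i(\psi,\phi)\le\delta+C\sqrt K\,t.$$

Lemma 3 now yields $Y_m(\phi)\le Y_a(\phi)\le C_1\sqrt K\,t$, where $C_1$ is an absolute constant that does not depend on $K$. Fix $K\ge C_1^2$, large enough for Step 1. Then $Y_m(\phi)\le Kt$, so $\mathcal B(m,t)$ does not occur.

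*Step 3: the recursion.* A union bound over the assumptions of Step 2 gives

$$\Pr[\mathcal B(m,t)]\le|\mathcal T|\Big(8e^{-t}+\kappa e^{-t}+\kappa\sum_{l\ge0}4^le^{-t-2l}\Big)\le(2Kkt)^{Ck}(8+4\kappa)\,e^{-t}.$$

Choose $C_0$ so large that $(2Kkt)^{Ck}e^{-t/2}\le1/16$ whenever $k\ge2$ and $t\ge C_0k\log k$. Then $\kappa\le\frac12+\frac\kappa4$. Since $\kappa$ is finite, $\kappa\le1$.

Hence $\Pr[\mathcal B(m,t_0+2t)]\le e^{-t}$ for every $t\ge0$ and every $N\ge m$. Let $N\to\infty$ and use $D_m(\phi,\theta)\le Y_m(\phi)$. ∎

The next two proofs use a standard fact. The squared Hellinger distance is subadditive over products, and total variation is at most $h$. So if $D_n(\theta',\theta)\le1/4$, the laws of $(Z^1,\dots,Z^n)$ under $\theta$ and $\theta'$ are within total variation distance $1/2$.

**Proof of Theorem 2.** (i) ⇒ (ii). Use the output of $\lceil n/k\rceil$ iterations of (1).

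(ii) ⇒ (iii). Suppose that $v\in V$ and $Q(v)\ne0$. Let $\theta$ be uniform and $\theta'=\theta+\eta v$. For small $\eta>0$ we have $\theta'\in\mathcal C$ and, by (3), $D_n(\theta',\theta)\le1/4$ for all $n$. Since $Q(\theta')\ne Q(\theta)$, a consistent estimator would force the total variation distance to tend to $1$. This is a contradiction.

(iii) ⇒ (i). Fix $\eta,t>0$, and let $R=C(k\log k+t+\delta)$ be the threshold in Theorem 1. The sets

$$\{\phi\in\mathcal C:(\phi-\theta)F_m(\phi-\theta)^\top\le4R,\ \ |Q(\phi-\theta)|\ge\eta\}$$

are compact and decrease with $m$. By (iii) their intersection is empty, so one of them is empty. For that $m$, Theorem 1 and (3) show that, with probability at least $1-e^{-t}$, all $n\ge m$ and $\phi\in A_n(\delta)$ satisfy $|Q(\phi-\theta)|<\eta$. Letting $t\to\infty$ and then $\eta\to0$ gives (i).

When $Q$ is the identity, (iii) says that $V=\{0\}$. By Cauchy–Schwarz, $(\sum_xv_x)^2\le k\,vF^iv^\top$. So $vF_nv^\top\to\infty$ for every $v\notin U$. Thus $V=\{0\}$ if and only if $vF_nv^\top\to\infty$ for every $v\ne0$. By monotonicity in $n$ and compactness of the unit sphere, this is equivalent to $\lambda_{\min}(F_n)\to\infty$. ∎

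**Proof of Theorem 3.** The sequence $\rho_n$ is positive and nonincreasing. For $j\ge0$, let $m_j$ be the least $n\ge m$ with $\rho_n\le2^{-j}\rho_m$, if there is one. Apply Theorem 1 at each $m_j$, with $t+2\log(j+2)$ in place of $t$. The failure probabilities sum to less than $e^{-t}$.

Given $n\ge m$, take $j=\lfloor\log_2(\rho_m/\rho_n)\rfloor$. Then $m_j\le n$ and $\rho_{m_j}\le2\rho_n$. By (3), every $\phi\in A_n(\delta)$ satisfies

$$\|\phi-\theta\|^2\le4\rho_{m_j}^2D_{m_j}(\phi,\theta)\le C\rho_n^2\big(k\log k+t+\delta+\log(j+2)\big).$$

Since $\log(j+2)\le C+\log\log(e\rho_m/\rho_n)$, this proves the upper bound.

For the converse, choose $v\in U$ with $vF_nv^\top=\theta_{\min}/4$ and $\|v\|=\rho_n\sqrt{\theta_{\min}}/2$. The hypothesis gives $\|v\|_2\le\theta_{\min}/2$, so $\theta'=\theta+v\in\mathcal C$. By (3), $D_n(\theta',\theta)\le1/4$. No estimate is at distance less than $\|v\|/2$ from both $\theta$ and $\theta'$. So the two probabilities of an error of at least $\|v\|/2$ sum to at least $1/2$. ∎

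**Proof of Corollary 1.** Let $b_i$ be the $i$-th term of the series in the table. We show two bounds, with positive constants $c_1,c_2$ depending only on $\mathcal X$:

- $vF^iv^\top\ge c_1b_i\|v\|_2^2$ for all $v\in U$;
- $v^\circ F^iv^{\circ\top}\le c_2b_i$ for one fixed nonzero $v^\circ\in U$.

Then $V=\{0\}$ if and only if $\sum_ib_i=\infty$, and Theorem 2 applies. We omit the index $i$.

*$k$-RR.* The columns sum to one, and for $v\in U$,

$$vFv^\top=\Big(\frac{e^\varepsilon-1}{k-1+e^\varepsilon}\Big)^2\|v\|_2^2.$$

*RAPPOR.* For $v\in U$, the signed measure $vM$ gives mass $v_x\tanh(\varepsilon/4)$ to the event that bit $x$ equals $1$. By Cauchy–Schwarz, $k\,vFv^\top\ge v_x^2\tanh^2(\varepsilon/4)$ for every $x$.

Entries in one column differ by a factor of at most $e^\varepsilon$. So $|(vM)_z|\le(e^\varepsilon-1)\|v\|_1\min_xM_{xz}$, and $vFv^\top\le(e^\varepsilon-1)^2\|v\|_1^2$. For $\varepsilon>1$ we use $vFv^\top\le\|v\|_2^2$, which holds for every mechanism by Cauchy–Schwarz.

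*Linear geometric.* Truncation merges proportional columns and so leaves $F$ unchanged. Put $\alpha=e^{-\lambda}$ and $\omega=(1-\alpha)/(1+\alpha)$, so that $\omega$ is of order $\min\{1,\lambda\}$. For any $v\in\mathbb R^{\mathcal X}$,

$$vFv^\top=\omega\sum_{z\in\mathbb Z}\frac{g(z)^2}{S(z)},\qquad g(z)=\sum_xv_x\alpha^{|z-x|},\qquad S(z)=\sum_x\alpha^{|z-x|}\le k.$$

Direct calculation gives

$$(1+\alpha^2)g(x)-\alpha g(x-1)-\alpha g(x+1)=(1-\alpha^2)v_x.$$

Hence $\max_z|g(z)|\ge\omega\|v\|_\infty$, and $vFv^\top\ge\omega^3\|v\|_\infty^2/k$.

Now let $v^\circ$ have entries $1,-2,1$ at three consecutive points $y-1,y,y+1$, and zeros elsewhere. Then $g(y)=-2(1-\alpha)$ and $S(y)\ge1$. For $z\ne y$ we have $g(z)=(1-\alpha)^2\alpha^{|z-y|-1}$ and $S(z)\ge\alpha^{|z-y|-1}$. Therefore

$$v^\circ Fv^{\circ\top}\le\omega\big(4(1-\alpha)^2+2(1-\alpha)^3\big)\le24\,\omega^3.$$

*Taxicab.* Here $F$ is the Kronecker product of the matrices of the two coordinates. Its smallest eigenvalue is therefore at least $c_1\omega^6$. Its quadratic form at $v^\circ\otimes v^\circ\in U$ is at most $24^2\omega^6$. ∎

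**Proof of Proposition 1.** For $\gamma\in[0,1]$, let $M(\gamma)$ output a bit that equals $1$ with probability

$$\tfrac12+\tfrac14\Big(\mathbf 1\{x=1\}-\tfrac13-\gamma\big(\mathbf 1\{x=2\}-\tfrac13\big)\Big).$$

Under $\phi=\theta+u$, this bit has mean $\frac12+\frac14(u_1-\gamma u_2)$. Under $\theta$ it is fair.

Say that a batch of $\nu$ such reports has *bias* $y$ if its frequency of ones is $\frac12+\frac y4$. Its log-likelihood is maximal at any $\phi$ with $u_1-\gamma u_2=y$. By Pinsker's inequality, at a general $\phi$ it is below that value by at least $\nu(y-u_1+\gamma u_2)^2/8$.

The rule proceeds in rounds, each with three parts.

1. One user reports truthfully. Let $n_0$ be the total number of users so far.
2. Users apply $M(0)$ until the size $\nu$ and bias $\alpha$ of this batch satisfy $0<\alpha\le1/100$ and $\nu\alpha^2\ge1000\,n_0$. This happens almost surely, by the law of large numbers and the law of the iterated logarithm.
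3. Another $\nu$ users apply $M(\gamma)$ with $\gamma=20\alpha$. Let $\beta$ be the bias of this batch.

Each truthful user adds the identity matrix to $F_n$, so $\lambda_{\min}(F_n)\to\infty$.

Given the earlier reports, $\beta$ has mean $0$ and variance $4/\nu$. By Chebyshev's inequality, $|\beta|\le\alpha/2$ with conditional probability at least $1/2$. So almost surely this happens in infinitely many rounds. Consider such a round.

Define $\phi^*=\theta+u^*$ by $u_1^*=\alpha$, $u_2^*=(\alpha-\beta)/\gamma$ and $u_3^*=-u_1^*-u_2^*$. It maximizes the likelihood of both batches. Since $u_2^*\in[\frac1{40},\frac3{40}]$, all components of $\phi^*$ exceed $1/6$. Hence $L_{n_0}(\phi)-L_{n_0}(\phi^*)\le n_0\log6$ for every $\phi\in\mathcal C$.

Now let $\phi=\theta+u$ with $|u_2|\le1/80$. The residuals $\alpha-u_1$ and $\beta-u_1+\gamma u_2$ differ by at least $\alpha/4$. So on the two batches, $\phi$ loses at least

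$$\nu\alpha^2/256>n_0\log6$$

against $\phi^*$. Thus every MLE at the end of this round has $|u_2|>1/80$. ∎
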